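# Normalizing Constants from Arbitrary Samplers: Round Trips, Learned Weights and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a ratio of normalizing constants when a learner can sample adaptively from $K$ distributions whose densities are known up to scale. No ordering or parametric form is assumed. We show that the sample complexity is governed by one number $C$, the smallest expected round-trip time of simulated tempering over all choices of weights. On every instance with $C\ge16$, a learner that knows the instance up to a factor of two needs $\Theta(C\varepsilon^{-2}\log(1/\delta))$ samples to estimate the log-ratio to accuracy $\varepsilon$ with confidence $1-\delta$. We give an algorithm that knows only a bound $q$ on the log-ratios and uses $\mathcal O(C\varepsilon^{-2}\log(1/\delta)+KC\log(KCq))$ samples in expectation. Up to its logarithm, the second term is necessary in the worst case. Finally, we show that the best annealing schedule can cost $\Omega(K)$ times the optimum, and that an allocation fixed in advance can require $\Omega(\sqrt K)$ samples where $\mathcal O(1)$ adaptive samples suffice.

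## 1 Introduction

Ratios of normalizing constants are needed to compare Bayesian models, to evaluate energy-based models and to compute free energies. When the two distributions barely overlap, their samples say little about the ratio, so one also samples from intermediate distributions. The accuracy then depends heavily on which intermediates are used and how often.

We consider a learner that is handed an arbitrary finite collection of samplers. A point drawn from one of them can be evaluated under every unnormalized density, so each sample is informative about many constants at once. However, the learner does not know which distributions overlap. It also cannot form the correct importance weights, since these involve the unknown constants.

For a concrete case, take the marginal likelihood of a model with $d$ groups of observations. Giving each group its own temperature produces a $d$-dimensional grid of distributions between the prior and the posterior. Standard annealing follows the diagonal of this grid. Another path may be far cheaper, and it is not clear that the budget should be spent on a single path at all.

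This design problem goes back at least to Gelman and Meng [10]. The answers we know of are asymptotic, treat a prescribed allocation, or concern one-parameter Gibbs families. Here we determine the finite-sample complexity for arbitrary families, against all adaptive algorithms.

### 1.1 Main contributions

**1. The complexity of every instance:** We define the optimal round-trip time $C$. For $C\ge16$, we prove that the local minimax sample complexity is $\Theta(C\varepsilon^{-2}\log(1/\delta))$ (Theorem 4). The constants are universal, and there is no burn-in term and no dependence on $K$. The upper bound uses tempering excursions that are clipped at a fixed length in a way that leaves the underlying identity exact.

**2. An algorithm that learns the design:** Algorithm 3 attains this rate without knowing $C$ or the overlaps. It pays an additional $\mathcal O(KC\log(KCq))$ samples, independently of $\varepsilon$ and $\delta$ (Theorem 6). It needs no bound on importance ratios and no minimum overlap.

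**3. A matching lower bound for learning the design:** An additional cost of $\Omega(KC)$ is unavoidable in the worst case. Without adaptivity, the factor $K$ multiplies the leading term instead (Theorem 7).

**4. Limits of the standard approaches:** On one explicit family, every annealing schedule loses a factor $\Omega(K)$. On the same family, every fixed allocation needs $\Omega(\sqrt K)$ samples for an accuracy that $\mathcal O(1)$ adaptive samples achieve (Theorem 8).

### 1.2 Related work

Our model is the biased sampling model of Vardi [27], which Kong et al. [19] proposed as a model of Monte Carlo integration. Bridge sampling [3, 22] and its multistate version MBAR [24] are asymptotically efficient for a given allocation. Optimal paths are studied asymptotically in [4, 10], and optimal networks of independent pairwise measurements in [29].

The closest work is that of Micaletto [23], who proves finite-sample upper and lower bounds in terms of overlaps and a resistance between the end states. The allocation is prescribed there, and the bound for MBAR carries extra localization terms. We optimize over all adaptive allocations. Theorem 8 also shows that some extra term is unavoidable for every estimator with a prescribed allocation.

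For one-parameter Gibbs families with energies in $\{0\}\cup[1,h]$, the bound $\mathcal O(q\varepsilon^{-2}\log h)$ is known [12, 13, 18]. Guo et al. [11] prove that it is optimal in the worst case when $\log h\le q$. These results rely on the ordering of the temperatures.

Simulated tempering is due to Marinari and Parisi [21], and we use the Gibbs form of its state update [5]. Minimizing the round-trip time is a well-known tuning heuristic [26]. Theorem 4 shows that this quantity limits every algorithm. Tempering weights are usually learned by stochastic approximation [25, 28], and Harris and Kolmogorov [12] note the lack of accuracy bounds for the Wang–Landau method. Our weight learner is a different one. It solves a design game with no-regret players, as in [7, 9], using standard components from [2, 14, 30].

## 2 Problem Setting

The learner knows measurable functions $f_1,\dots,f_K:\Omega\to[0,\infty)$, with $K\ge2$. An *instance* is an unknown measure $\nu$ on $\Omega$ such that every $Z_j=\int f_j\,d\nu$ is positive and finite. We call the indices *states* and write $P_j=f_j\nu/Z_j$, with expectation $\mathbb E_j$ and variance $\mathrm{Var}_j$.

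In each round the learner picks a state $j$, using its past observations, and receives a fresh sample from $P_j$. It eventually stops and outputs an estimate $\hat\Delta$ of
$$\Delta=\log(Z_K/Z_1).$$
We write $\theta^*_j=\log(Z_j/Z_1)$. Logarithms are natural.

**Sample complexity:** An algorithm is *$(\varepsilon,\delta)$-correct* on $\nu$ if it stops almost surely and $|\hat\Delta-\Delta|\le\varepsilon$ with probability at least $1-\delta$. Its *cost* is its expected number of samples. Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/4]$.

**Remark:** Treating $\nu$ as unknown expresses that the samplers are black boxes. If an algorithm uses a sample only through its $K$ unnormalized densities, we may take $\Omega=[0,\infty)^K$ and $f_j(x)=x_j$. The Gibbs model of [12, 18] has $f_j(x)=e^{\beta_jx}$, with $\nu$ the density of states.

## 3 Clipped Tempering-based Estimator

For weights $\lambda\in(0,\infty)^K$, define the normalized importance weights
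$$\rho_\lambda(k\mid x)=\frac{\lambda_kf_k(x)}{\sum_l\lambda_lf_l(x)}.$$
Points at which all $f_l$ vanish are never sampled, and we discard them. From state $j$, the *tempering chain* draws $X\sim P_j$ and moves to a state drawn from $\rho_\lambda(\cdot\mid X)$. Its transition matrix $Q_\lambda$ satisfies
$$\lambda_jZ_j\,Q_\lambda(j,k)=\int\frac{\lambda_jf_j\,\lambda_kf_k}{\sum_l\lambda_lf_l}\,d\nu .\tag{1}$$
The right side is symmetric in $j$ and $k$. The chain is therefore reversible with respect to the distribution $a_j\propto\lambda_jZ_j$.

**Definition 1.** Let $U=\{u\in[0,1]^K:u_1=0,\ u_K=1\}$. For $u\in U$ and measurable $g:\Omega\to[0,1]$, let $e_j(u,g)=\mathbb E_j[(g(X)-u_j)^2]$. For a probability vector $a$ on $[K]$, called an *allocation*, let
$$\mathcal E_a(u)=\min_g\sum_ja_je_j(u,g),\qquad \kappa(a)=\min_{u\in U}\mathcal E_a(u).$$
The *optimal round-trip time* is $C=1/\max_a\kappa(a)$.

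Both $\mathcal E_a(u)$ and $\kappa(a)$ are concave and continuous in $a$. Taking $g\equiv1/2$ shows that $C\ge4$.

**Proposition 1.**

1. *We have $1/C=\min_{u,g}\max_je_j(u,g)$.*
2. *If $a_j\propto\lambda_jZ_j$, then $\mathcal E_a(u)=\frac12\sum_{j,k}a_jQ_\lambda(j,k)(u_j-u_k)^2$. If the chain is irreducible, its expected time to go from $1$ to $K$ and back is $1/\kappa(a)$.*
3. *For any states $1=j_0,\dots,j_n=K$ with overlaps $o_i=\int\min(dP_{j_{i-1}},dP_{j_i})>0$, we have $C\le4(\sum_io_i^{-1/2})^2$.*

We assume $C<\infty$ from now on. By part 3, this holds whenever a sequence of overlapping states joins $1$ to $K$.

Fix an integer clipping level $L\ge1$. An *excursion* from $i\in\{1,K\}$ runs the chain from $i$ until a step lands in $\{1,K\}$ or $L$ steps have been taken. It *crosses* if it ends at the other end state. Let $p_i$ be its probability of crossing and $c_i$ its expected number of steps.

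> **Algorithm 1: Estimate$(\lambda,L,r)$**
> 1. For $i\in\{1,K\}$, run independent excursions from $i$ until $r$ of them have crossed. Let $G_i$ be the number of excursions run.
> 2. Return $\hat\Delta=\log\dfrac{\lambda_1G_K}{\lambda_KG_1}$.

**Theorem 2.** *For all $\lambda$ and $L$, we have $\lambda_1Z_1p_1=\lambda_KZ_Kp_K$. If $p_1>0$, Algorithm 1 has cost $r(c_1/p_1+c_K/p_K)$ and*
$$\mathbb P(|\hat\Delta-\Delta|>\varepsilon)\le4\exp(-r\varepsilon^2/12).$$

**Intuition:** A state with too large a weight can trap the chain for a very long time, and clipping limits this damage. Clipping does not disturb the identity, because a path has the same length in both directions. Poor weights therefore increase the cost but leave the accuracy guarantee intact.

To bound the cost, write $H^2(P,Q)=\sum_k(\sqrt{P(k)}-\sqrt{Q(k)})^2$. For an allocation $a$ with positive entries and $\theta\in\mathbb R^K$, let $\rho_{a,\theta}$ denote $\rho_\lambda$ with $\lambda_j=a_je^{-\theta_j}$. If $J\sim a$ and $X\sim P_J$, then $\rho_{a,\theta^*}(\cdot\mid X)$ is the law of $J$ given $X$. Define
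$$D_a(\theta)=\sum_ja_j\,\mathbb E_j\Big[H^2\big(\rho_{a,\theta^*}(\cdot\mid X),\rho_{a,\theta}(\cdot\mid X)\big)\Big].$$

**Lemma 3.** *Let $\lambda_j\propto a_je^{-\theta_j}$. If $\kappa(a)\ge4/L$ and $D_a(\theta)\le1/(34L)$, then $c_i/p_i\le3L$ for $i\in\{1,K\}$.*

The hypothesis only controls an average prediction error. Individual coordinates of $\theta$ may be very wrong.

## 4 Sample Complexity of a Single Instance

Let $\mathcal N(\nu)=\{\nu':\nu\le\nu'\le2\nu\}$. The algorithms in this section may depend on $\nu$, but must be correct on all of $\mathcal N(\nu)$.

**Theorem 4.** *Let $\nu$ be any instance, with optimal round-trip time $C$.*

1. *If $\varepsilon\le(1-2/\sqrt C)/5$, every algorithm that is $(\varepsilon,\delta)$-correct on $\mathcal N(\nu)$ has cost at least*
$$\frac{2(\sqrt C-2)^2}{25\,\varepsilon^2}\log\frac1{2.4\,\delta}$$
*on $\nu$. For $C\ge16$ and $\varepsilon\le1/10$, this is at least $\frac{C}{50\varepsilon^2}\log\frac1{2.4\delta}$.*
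2. *With parameters depending only on $\nu,\varepsilon,\delta$, Algorithm 1 is $(\varepsilon,\delta)$-correct and has cost $\mathcal O(C\varepsilon^{-2}\log(1/\delta))$ on all of $\mathcal N(\nu)$.*

The lower bound persists when the learner has a continuum of samplers.

**Corollary 4.1.** *Let $A\ge1$. Suppose the learner may also sample from $P_f\propto f\nu$ for $f$ in a measurably indexed family, and that each such $f$ satisfies $P_f\le AP_j$ for some $j\in[K]$. Then the bound of Theorem 4(1) holds after division by $A$.*

**Remark:** In the example of the introduction, $f_\beta=\exp\langle\beta,\phi\rangle$ with $\beta\in[0,1]^d$. Suppose $\|\phi(x)\|_1\le h$ for an integer $h$. Rounding $\beta$ to the grid of spacing $1/h$ changes $\log f_\beta$ by at most $1/2$, so the corollary applies with $A=e$. When $C\ge16$, the round-trip time of the grid thus determines the local complexity over the whole cube, with constants that do not depend on $d$.

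## 5 Empirical Weights and Unknown Round-Trip Time

We now give the learner only a number $q\ge1$ with $\|\theta^*\|_\infty\le q$.

### 5.1 Learning the weights

Definition 1 describes a game in which one player picks $a$ and the other picks $(u,g)$. A sample from $P_j$ gives an unbiased estimate of the payoff $e_j(u,g)$, so the first player faces a bandit problem. For the second player, the best $g$ is the mean of $u$ under $\rho_{a,\theta^*}(\cdot\mid x)$. That player therefore learns $\theta$ and $u$ together.

We need the value $1/C$ of the game only up to a constant factor. This permits constant learning rates, and keeps the number of rounds nearly linear in $KC$.

Let $T(L)$ be the least positive integer $T$ with $T\ge204KL\log(2qT)$. Then $T(L)=\mathcal O(KL\log(qKL))$.

> **Algorithm 2: Weights$(L)$**
>
> Set $T=T(L)$ and $w_{1,j}=1$ for all $j$.
>
> **Allocation phase.** For $t=1,\dots,T$:
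> 1. Set $a_{t,j}=\dfrac{w_{t,j}}{2\sum_kw_{t,k}}+\dfrac1{2K}$.
> 2. Draw $\theta_t$ from the distribution $\mu_t$ on $[-2q,2q]^K$ with density proportional to $\prod_{s<t}\rho_{a_s,\theta}(J_s\mid X_s)^{1/2}$.
> 3. Draw $J_t\sim a_t$ and $X_t\sim P_{J_t}$.
> 4. Define $\ell_t(u)=\big(\sum_k\rho_{a_t,\theta_t}(k\mid X_t)u_k-u_{J_t}\big)^2$.
> 5. Let $u_t$ be the mean of the density on $U$ proportional to $\exp(-\frac12\sum_{s<t}\ell_s(u))$. Set $y_t=\ell_t(u_t)$.
> 6. Set $w_{t+1,j}=w_{t,j}(1+z_{t,j})$, where $z_{t,j}=y_t\mathbf 1\{J_t=j\}/(2Ka_{t,j})$.
>
> **Calibration phase.** Let $\bar a=\frac1T\sum_ta_t$. Discard the data, and run steps 2 and 3 for $T$ new rounds with allocation $\bar a$. Let $\hat\theta$ be a uniformly random one of the $T$ new draws of $\theta$.
>
> Return $\lambda_j=\bar a_je^{-\hat\theta_j}$.

**Lemma 5.** *If $L\ge56C$, then with probability at least $1/28$ we have both $\kappa(\bar a)\ge4/L$ and $D_{\bar a}(\hat\theta)\le1/(34L)$.*

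### 5.2 Sample complexity bounds

The full algorithm increases $L$ until the learned weights pass a short test.

> **Algorithm 3: Clipped tempering with learned weights**
>
> For $n=1,2,\dots$:
> 1. Set $L=2^{\lceil n/100\rceil}$ and $\lambda=\text{Weights}(L)$.
> 2. Run Estimate$(\lambda,L,1)$, aborting it after $12L$ samples.
> 3. If it finished, return Estimate$(\lambda,L,r)$ on fresh samples, where $r=\lceil12\varepsilon^{-2}\log(4/\delta)\rceil$.

**Theorem 6.** *On every instance with $\|\theta^*\|_\infty\le q$, Algorithm 3 is $(\varepsilon,\delta)$-correct and has cost*
$$\mathcal O\left(\frac C{\varepsilon^2}\log\frac1\delta+KC\log(KCq)\right).$$

**Theorem 7.** *For every $K\ge4$ there are functions $f_1,\dots,f_K$ with the following property. Let $B\ge64$ and $\varepsilon\le1/5$. Suppose an algorithm is $(\varepsilon,\delta)$-correct on all instances with $C\le B$ and $\|\theta^*\|_\infty\le2$. Then on one of them it has cost*
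$$\Omega\left(\frac B{\varepsilon^2}\log\frac1\delta+KB\right).$$
*If it chooses all its queries before seeing any sample, its cost is $\Omega(KB\varepsilon^{-2}\log(1/\delta))$.*

**Remarks:**

**1. Optimality:** Theorems 6 and 7 determine the minimax cost in terms of $K,C,\varepsilon,\delta$, up to the logarithm in the second term. Once the first term dominates, Algorithm 3 also matches the lower bound of Theorem 4 on every instance with $C\ge16$, for $\varepsilon\le1/10$.

**2. Misspecifying $q$:** Only the cost analysis uses $q$. Whatever value is supplied, the probability of returning an estimate with error above $\varepsilon$ is at most $\delta$.

## 6 Limits of Schedules and Fixed Allocations

An *annealing schedule* is a sequence of distinct states from $1$ to $K$ in which consecutive states overlap.

Let $M\ge4$ be even, let $K=M+2$, and let $\nu$ be the counting measure on $\Omega=[M]\times\{\text{left},\text{right}\}$. Let $f_1$ and $f_K$ be the indicators of the left and right halves. For $i\in[M]$, let $f_{i+1}$ be the indicator of the *cell* $\{i\}\times\{\text{left},\text{right}\}$.

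**Theorem 8.** *This instance has $C=16$, so cost $\mathcal O(\varepsilon^{-2}\log(1/\delta))$ suffices on $\mathcal N(\nu)$. However:*

1. *For $\varepsilon\le1/10$, an algorithm that samples only the states of a fixed schedule and is $(\varepsilon,\delta)$-correct on $\mathcal N(\nu)$ has cost $\Omega(K\varepsilon^{-2}\log(1/\delta))$.*
2. *An algorithm that chooses at most $N$ queries before seeing any sample and is $(1/20,1/4)$-correct on $\mathcal N(\nu)$ has $N\ge\sqrt{M/8}$.*

The best allocation is known to the algorithm in part 2. What it lacks is the ability to query the cell in which an earlier sample landed.

## 7 Discussions

**The additive term:** We do not know whether its logarithm can be removed. Also, Theorem 7 is a worst-case statement, and structured families can admit a much smaller additive term. For one-parameter Gibbs families at constant $\varepsilon$, the algorithms of [11, 18] have a better worst-case guarantee than Theorem 6 provides.

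**Computation:** Both densities in Algorithm 2 are log-concave in at most $K$ dimensions. We have counted only calls to the samplers, and have not analyzed running time or optimized constants.

**Markov chain samplers:** We assume exact independent samples. With one local Markov chain step per query, mixing within each state also matters, and our results do not cover that setting.

# Appendix

Appendix A collects the probabilistic tools. Appendices B and C treat the estimator and the single-instance bounds. Appendix D analyzes the weight learner and proves the lower bound on its cost. Appendix E proves the two separations.

## A Useful Inequalities

**Lemma 9** (Janson [15]). *Let $G$ be a sum of $r$ i.i.d. geometric variables on $\{1,2,\dots\}$. Then $\mathbb P(G\ge y\,\mathbb EG)\le e^{-r(y-1-\log y)}$ for $y\ge1$. The same bound holds for $\mathbb P(G\le y\,\mathbb EG)$ when $0<y\le1$.*

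**Lemma 10** ([1, Chapters 2 and 3]). *Let $Q$ be a Markov chain on $[K]$, reversible with respect to a positive probability vector $a$, and started at $1$.*

1. *The expected number of visits to $j$ before the first return to $1$, counting time zero, is at most $a_j/a_1$.*
2. *The probability of reaching $K$ before returning to $1$ is $\kappa/a_1$, where $\kappa=\min_{u\in U}\frac12\sum_{j,k}a_jQ(j,k)(u_j-u_k)^2$.*
3. *If $Q$ is irreducible, the expected commute time between $1$ and $K$ is $1/\kappa$.*

Parts 1 and 2 are usually stated for irreducible chains. The general case follows by restricting to the communicating class of $1$, which is closed by reversibility.

**Lemma 11.** *Let $\nu'=(1+\tau g)\nu$ with $\tau\in(0,1]$ and $g:\Omega\to[0,1]$, and suppose $|\Delta(\nu')-\Delta(\nu)|>2\varepsilon$. If an algorithm is $(\varepsilon,\delta)$-correct on both instances and queries $J_1,\dots,J_N$, then*
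$$\frac{\tau^2}2\,\mathbb E_\nu\sum_{t\le N}\mathrm{Var}_{J_t}(g)\ge\log\frac1{2.4\,\delta}.$$

*Proof.* The event $\{|\hat\Delta-\Delta(\nu)|\le\varepsilon\}$ has probability at least $1-\delta$ under $\nu$ and at most $\delta$ under $\nu'$. The chain rule and data processing for relative entropy [17, Lemma 1] give
$$\mathbb E_\nu\sum_{t\le N}\mathrm{KL}(P_{J_t}\|P'_{J_t})\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\,\delta},$$
where $\mathrm{kl}$ is the binary relative entropy. The function $y\mapsto\log(1+\tau y)$ has second derivative at least $-\tau^2$ on $[0,1]$. Hence
$$\mathrm{KL}(P_j\|P_j')=\log(1+\tau\mathbb E_jg)-\mathbb E_j\log(1+\tau g)\le\tfrac12\tau^2\,\mathrm{Var}_j(g).\qquad\square$$

The second part of the next lemma is a form of Jayram's inequality [16]. We include a short proof.

**Lemma 12.** *Let $P,Q$ be distributions on a finite set.*

1. *If $0\le\psi\le b$, then $\mathbb E_Q\psi\le2\mathbb E_P\psi+2bH^2(P,Q)$.*
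2. *Suppose $P,Q$ are laws of a sequence $\xi_1,\dots,\xi_n$, generated by kernels $P_i,Q_i$ that depend on the past. Then $H^2(P,Q)\le17\,\mathbb E_P\sum_iH^2(P_i,Q_i)$.*

*Proof.* Part 1 follows from the pointwise bound $Q\le2P+2(\sqrt Q-\sqrt P)^2$.

For part 2, work under $P$. Let $Y_i=\sqrt{Q_i(\xi_i)/P_i(\xi_i)}$, $R_i=Y_1\cdots Y_i$ and $h_i=H^2(P_i,Q_i)$, with $R_0=1$. Given the past, $\mathbb E(1-Y_i)=h_i/2$ and $\mathbb E(1-Y_i)^2\le h_i$.

Let $\varphi(y)$ equal $y$ on $[0,1]$, $y-(y-1)^2/2$ on $[1,2]$, and $3/2$ on $[2,\infty)$. Then $\varphi(y)\le y$, the derivative $\varphi'$ is $1$-Lipschitz, and $0\le y\varphi'(y)\le1$.

If $R_{i-1}\le4$, Taylor's theorem gives, conditionally on the past,
$$\mathbb E\varphi(R_i)\ge\varphi(R_{i-1})-\tfrac12h_i-\tfrac12R_{i-1}^2h_i\ge\varphi(R_{i-1})-\tfrac{17}2h_i.$$
If $R_{i-1}>4$, then $\varphi(R_i)=\varphi(R_{i-1})$ unless $Y_i<1/2$. This event has probability at most $4h_i$, so the expected decrease is at most $6h_i$.

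Summing over $i$ gives $1-\frac12H^2(P,Q)=\mathbb ER_n\ge\mathbb E\varphi(R_n)\ge1-\frac{17}2\mathbb E\sum_ih_i$. $\square$

## B Proofs of Results in Section 3

### B.1 Proof of Proposition 1

**Part 1.** This is a duality of the kind introduced by Elfving [8]. The pairs $(u,g)$ form a convex, weakly compact subset of $\mathbb R^K\times L^2(\sum_jP_j)$. Each $e_j$ is convex and continuous, hence weakly lower semicontinuous. Sion's minimax theorem gives
$$\max_a\min_{u,g}\sum_ja_je_j(u,g)=\min_{u,g}\max_je_j(u,g),$$
and the minimum is attained.

**Part 2.** Let $J\sim a$ and $X\sim P_J$. The best $g$ is $\mathbb E[u_J\mid X]$, so
$$\mathcal E_a(u)=\mathbb E\,\mathrm{Var}(u_J\mid X).\tag{2}$$
Let $J'$ be the next state of the chain. Given $X$, the states $J$ and $J'$ are independent with law $\rho_\lambda(\cdot\mid X)$. Thus (2) equals $\frac12\mathbb E(u_J-u_{J'})^2$, as claimed. The commute time follows from Lemma 10.

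**Part 3.** Take an optimal pair in part 1. Integrate $(u_j-u_k)^2\le2(g-u_j)^2+2(g-u_k)^2$ against $\min(dP_j,dP_k)$. This gives $o_i(u_{j_i}-u_{j_{i-1}})^2\le4/C$. Summing the increments yields $1\le\sum_i2/\sqrt{Co_i}$. $\square$

### B.2 Proof of Theorem 2

We use path reversal, as in [6]. Truncated excursions also appear in [20], where they give biased estimates of stationary probabilities.

For a path $1=j_0,j_1,\dots,j_n=K$, repeated use of (1) gives
$$\lambda_1Z_1\prod_{i=1}^nQ_\lambda(j_{i-1},j_i)=\lambda_KZ_K\prod_{i=1}^nQ_\lambda(j_i,j_{i-1}).$$
Sum over paths with $n\le L$ whose interior avoids $\{1,K\}$. The result is $\lambda_1Z_1p_1=\lambda_KZ_Kp_K$.

Each $G_i$ is a sum of $r$ geometric variables and has mean $r/p_i$. Wald's identity gives the stated cost. The identity above gives
$$\hat\Delta-\Delta=\log\frac{G_K}{\mathbb EG_K}-\log\frac{G_1}{\mathbb EG_1}.$$
For $y=e^{\pm\varepsilon/2}$ we have $y-1-\log y\ge\varepsilon^2/12$. Lemma 9 and a union bound over the four tails complete the proof. $\square$

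### B.3 Proof of Lemma 3

By symmetry it is enough to treat $i=1$. We compare with the ideal chain, whose weights are $a_je^{-\theta^*_j}$ and which is reversible with respect to $a$.

By Lemma 10(1), an unclipped ideal excursion has expected length at most $1/a_1$. It therefore exceeds $L$ steps with probability at most $1/(La_1)$. By Lemma 10(2) and Proposition 1(2), it crosses with probability $\kappa(a)/a_1$. So the clipped ideal excursion satisfies
$$p_1^*\ge\frac{\kappa(a)-1/L}{a_1}\ge\frac3{La_1},\qquad c_1^*\le\frac1{a_1}.$$

Let $P^*$ and $P$ be the laws of the state sequences of the ideal and actual clipped excursions, padded to length $L$ with a dummy symbol. By joint convexity, the squared Hellinger distance between the two transition laws at state $j$ is at most
$$\mathbb E_jH^2\big(\rho_{a,\theta^*}(\cdot\mid X),\rho_{a,\theta}(\cdot\mid X)\big).$$
Lemmas 12(2) and 10(1) now give
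$$H^2(P^*,P)\le\frac{17D_a(\theta)}{a_1}\le\frac1{2La_1}.$$
Apply Lemma 12(1) to the crossing indicator and to the length:
$$p_1\ge\frac{p_1^*}2-H^2(P^*,P)\ge\frac1{La_1},\qquad c_1\le2c_1^*+2LH^2(P^*,P)\le\frac3{a_1}.\qquad\square$$

## C Proofs of Results in Section 4

### C.1 Proof of Theorem 4

**Lower bound.** Take an optimal pair $(u,g)$ in Proposition 1(1), and write $m_j=\mathbb E_jg$. Then $\mathrm{Var}_j(g)\le1/C$ and $|m_j-u_j|\le1/\sqrt C$ for all $j$. In particular, $m_K-m_1\ge\gamma:=1-2/\sqrt C$.

Set $\tau=5\varepsilon/\gamma\le1$ and $\nu'=(1+\tau g)\nu\in\mathcal N(\nu)$. Since $Z_j'=Z_j(1+\tau m_j)$,
$$\Delta(\nu')-\Delta(\nu)=\log\frac{1+\tau m_K}{1+\tau m_1}\ge\frac{\tau\gamma}2>2\varepsilon.$$
Lemma 11 gives $\mathbb E_\nu N\ge(2C/\tau^2)\log(1/(2.4\delta))$. This is the stated bound, because $C\gamma^2=(\sqrt C-2)^2$.

**Upper bound.** Let $a$ be the average of a maximizer of $\kappa$ and the uniform allocation. By concavity, $\kappa(a)\ge1/(2C)$. Use
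$$\lambda_j=a_j/Z_j(\nu),\qquad L=\lceil16C\rceil,\qquad r=\lceil12\varepsilon^{-2}\log(4/\delta)\rceil.$$

Fix $\nu'\in\mathcal N(\nu)$ and mark its quantities with primes. The chain is reversible with respect to $a_j'=\lambda_jZ_j'/S$, where $S=\sum_j\lambda_jZ_j'\le2$. Replacing $\nu$ by $\nu'$ can only increase the right side of (1), so
$$a'_jQ'_\lambda(j,k)\ge\tfrac12a_jQ_\lambda(j,k).$$
By Proposition 1(2), $\kappa'(a')\ge1/(4C)\ge4/L$. The weights are exact for $a'$, so Lemma 3 applies with zero prediction error. Theorem 2 gives correctness and cost at most $6rL$. $\square$

### C.2 Proof of Corollary 4.1

Use the same $(u,g)$ and $\nu'$ as in the lower bound above. If $P_f\le AP_j$, then $\mathrm{Var}_f(g)\le\mathbb E_f(g-u_j)^2\le A/C$. The proof of Lemma 11 applies unchanged to the larger set of queries. $\square$

## D Proofs of Results in Section 5

Write $\Lambda=\log(2qT)$. The definition of $T$ ensures $\Lambda\ge3$ and $\Lambda\ge\log K$.

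### D.1 Learning the constants

The next lemma is the tempered posterior argument of Zhang [30]. It applies to both phases of Algorithm 2.

**Lemma 13.** *Run steps 2 and 3 of Algorithm 2 with any positive allocations $a_t$ determined by earlier rounds. Then $\mathbb E\sum_{t\le T}D_{a_t}(\theta_t)\le3K\Lambda$.*

*Proof.* Let
$$R_t(\theta)=\left(\frac{\rho_{a_t,\theta}(J_t\mid X_t)}{\rho_{a_t,\theta^*}(J_t\mid X_t)}\right)^{1/2},\qquad V_t=\int\prod_{s\le t}R_s\,d\mu_1.$$
Then $V_0=1$ and $V_t/V_{t-1}=\int R_t\,d\mu_t$.

Given the earlier rounds and $X_t$, the state $J_t$ has law $\rho_{a_t,\theta^*}(\cdot\mid X_t)$. Hence, given the earlier rounds, $R_t(\theta)$ has mean $1-\frac12D_{a_t}(\theta)$. Using $\log y\le y-1$ and $\theta_t\sim\mu_t$,
$$\mathbb E\log V_T\le-\tfrac12\,\mathbb E\sum_tD_{a_t}(\theta_t).$$

On the cube $\|\theta-\theta^*\|_\infty\le1/T$, each $R_t(\theta)$ is at least $e^{-1/T}$. This cube has $\mu_1$-measure $(2qT)^{-K}$. Therefore $\log V_T\ge-1-K\Lambda$, and the expected sum is at most $2+2K\Lambda\le3K\Lambda$. $\square$

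### D.2 Learning the allocation

**Lemma 14.** *The allocation phase satisfies $\mathbb E\,\kappa(\bar a)\ge\dfrac1{6C}-\dfrac{5K\Lambda}T$.*

*Proof.* Let $\mathcal F_t$ be generated by the earlier rounds and $\theta_t$. Then $a_t$ and $u_t$ are $\mathcal F_t$-measurable. Write
$$g_t(x)=\sum_k\rho_{a_t,\theta_t}(k\mid x)u_{t,k},\qquad\bar\ell_t(u)=\mathbb E[\ell_t(u)\mid\mathcal F_t].$$
Each $\ell_t$ is the square of a linear function with values in $[-1,1]$ on $U$. Both $\ell_t$ and $\bar\ell_t$ are $4$-Lipschitz on $U$ in the sup norm.

**Step 1: the allocation player.** This follows the analysis of Exp3 [2]. Let $W_t=\sum_jw_{t,j}$. Since $w_{t,j}/W_t\le2a_{t,j}$, we have $W_{t+1}\le W_t(1+y_t/K)$. Since $z_{t,j}\in[0,1]$, we have $\log(1+z_{t,j})\ge\frac23z_{t,j}$. Thus, for every $j$,
$$\frac23\sum_tz_{t,j}\le\log w_{T+1,j}\le\log K+\frac1K\sum_ty_t.$$
Also, $\mathbb E[z_{t,j}\mid\mathcal F_t]=e_j(u_t,g_t)/(2K)$.

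Let $a^*$ maximize $\kappa$, so that $\sum_ja_j^*e_j(u_t,g_t)\ge1/C$ for every $t$. Taking expectations and averaging over $j\sim a^*$ gives
$$\mathbb E\sum_ty_t\ge\frac T{3C}-K\Lambda.\tag{3}$$

**Step 2: the regression player.** This is the exponential weights argument of [14]. The function $e^{-y^2/2}$ is concave on $[-1,1]$, so $e^{-\ell_t/2}$ is concave on $U$. Let $m$ be the uniform probability measure on $U$. Jensen's inequality and telescoping give
$$\int e^{-\frac12\sum_t\ell_t}\,dm\le e^{-\frac12\sum_ty_t}.$$
For any $u\in U$, the set $(1-1/T)u+U/T$ has measure $T^{-(K-2)}$. On this set the total loss is at most $\sum_t\ell_t(u)+4$. Hence, simultaneously for all $u\in U$,
$$\sum_ty_t\le\sum_t\ell_t(u)+4+2(K-2)\log T\le\sum_t\ell_t(u)+2K\Lambda.\tag{4}$$

**Step 3: passing to conditional means.** Let $S(u)=\sum_t(\ell_t(u)-2\bar\ell_t(u))$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E[e^{\ell_t(u)}\mid\mathcal F_t]\le e^{2\bar\ell_t(u)}$. So $\mathbb Ee^{S(u)}\le1$ for each fixed $u$.

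The grid of spacing $1/T$ in $U$ has $(T+1)^{K-2}$ points. By Jensen's inequality, the expected maximum of $S$ over the grid is at most $(K-2)\Lambda$. Rounding to the grid changes $S$ by at most $6$. Therefore
$$\mathbb E\sup_{u\in U}S(u)\le K\Lambda.\tag{5}$$

**Step 4: the error in $\theta_t$.** The means of $u\in[0,1]^K$ under two distributions differ by at most their total variation distance, which is at most $H$. By (2) and the bias–variance decomposition given $X_t$,
$$\bar\ell_t(u)\le\mathcal E_{a_t}(u)+D_{a_t}(\theta_t)\quad\text{for all }u\in U.\tag{6}$$

**Step 5: combining the bounds.** Let $\bar u$ minimize $\mathcal E_{\bar a}$. By concavity in the allocation, $\sum_t\mathcal E_{a_t}(\bar u)\le T\kappa(\bar a)$. The bounds (4)–(6) are uniform in $u$, so they apply to the random point $\bar u$. Together with Lemma 13 they give
$$\mathbb E\sum_ty_t\le2\,\mathbb E\sum_t\bar\ell_t(\bar u)+3K\Lambda\le2T\,\mathbb E\kappa(\bar a)+9K\Lambda.$$
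Comparing with (3) proves the lemma. $\square$

### D.3 Proof of Lemma 5

We have $K\Lambda/T\le1/(204L)$ and $L\ge56C$. Lemma 14 thus gives $\mathbb E\kappa(\bar a)\ge1/(7C)$. Since $\kappa(\bar a)\le1/C$ always,
$$\mathbb P\left(\kappa(\bar a)\ge\frac1{14C}\right)\ge\frac1{14}.$$
On this event, $\kappa(\bar a)\ge4/L$.

Conditionally on the allocation phase, Lemma 13 gives $\mathbb ED_{\bar a}(\hat\theta)\le3K\Lambda/T\le1/(68L)$. By Markov's inequality, $D_{\bar a}(\hat\theta)\le1/(34L)$ with conditional probability at least $1/2$. $\square$

### D.4 Proof of Theorem 6

Call one iteration of Algorithm 3 a *trial*. Say that it *accepts* if its test finishes.

**Termination.** Suppose $L\ge56C$. By Lemmas 5 and 3, with probability at least $1/28$ the weights are such that the test, run without a limit, has cost at most $6L$. By Markov's inequality, the trial then accepts with probability at least $1/2$. So each such trial accepts with probability at least $1/56$, whatever happened earlier.

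Let $k_0=\lceil\log_2(56C)\rceil$. Since $(55/56)^{100}<1/4$, the level $L=2^k$ is reached with probability at most $4^{-(k-k_0)}$ for $k\ge k_0$.

**Correctness.** Almost surely, an accepting trial has $p_1,p_K>0$. The final run uses fresh samples. Theorem 2 therefore bounds its conditional error probability by $\delta$.

**Cost of one trial.** Poor weights may pass the test, but they do so rarely enough. Fix $\lambda$ and $i\in\{1,K\}$, and consider an infinite sequence of independent excursions from $i$. Let $\sigma$ be the first index at which their total length reaches $12L$. That total is at most $13L$, so Wald's identity gives $c_i\,\mathbb E\sigma\le13L$.

Acceptance requires a crossing among the first $\sigma$ excursions. The expected number of such crossings is $p_i\,\mathbb E\sigma$. Hence
$$\mathbb P(\text{accept}\mid\lambda)\le13L\,p_i/c_i\quad\text{for } i\in\{1,K\}.$$
The final run thus contributes at most
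$$\mathbb P(\text{accept}\mid\lambda)\cdot r\left(\frac{c_1}{p_1}+\frac{c_K}{p_K}\right)\le26rL$$
in expectation. When $p_1=p_K=0$, it contributes nothing. A trial that is reached therefore costs at most $2T(L)+12L+26rL$.

**Total cost.** Summing over the levels, the cost is
$$\mathcal O\Big(\sum_{k\ge1}\min\{1,4^{k_0-k}\}\,2^k\big(r+K\log(qK2^k)\big)\Big)=\mathcal O\big(Cr+KC\log(KCq)\big).\qquad\square$$

### D.5 Proof of Theorem 7

**Construction.** Let $m=\lfloor(K-2)/2\rfloor\ge K/5$ and $\Omega=\{\alpha,\beta,x_1,\dots,x_m\}$. Let $f_1=\mathbf 1_{\{\alpha\}}$ and $f_K=\mathbf 1_{\{\beta\}}$. For each $i\in[m]$, include a state $s_i$ with function $\mathbf 1_{\{\alpha,x_i\}}$ and a state $s'_i$ with function $\mathbf 1_{\{\beta,x_i\}}$. If $K$ is odd, add a copy of $f_1$.

Let $p=64/B\le1$. For $i\in[m]$ and $b\in[1,2]$, let $\nu_{i,b}$ put masses $1,b,p$ on $\alpha,\beta,x_i$ and no mass elsewhere. Then $\Delta=\log b$ and $\|\theta^*\|_\infty\le2$.

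Take an optimal pair in Proposition 1(1). States $1$ and $K$ give $g(\alpha)\le C^{-1/2}$ and $1-g(\beta)\le C^{-1/2}$. At each of $s_i$ and $s_i'$, the variance of $g$ is at least $p/8$ times the squared difference of its two values. Therefore
$$1\le\big(2+2\sqrt{8/p}\big)C^{-1/2}\le8(pC)^{-1/2},$$
which gives $C\le B$.

**The first term.** We have $\nu_{i,1+5\varepsilon}=(1+5\varepsilon\mathbf 1_{\{\beta\}})\nu_{i,1}$ and $\log(1+5\varepsilon)>2\varepsilon$. Under $\nu_{i,1}$, the variance of $\mathbf 1_{\{\beta\}}$ is at most $p$ at state $s_i'$ and zero elsewhere. By Lemma 11, the expected number of queries to $s_i'$ under $\nu_{i,1}$ is at least
$$\frac2{25\,\varepsilon^2p}\log\frac1{2.4\,\delta}.$$
This proves the first term. If the queries are chosen in advance, their expected numbers do not depend on the instance. Summing over $i$ then proves the last claim of the theorem.

**The second term.** Suppose the cost is at most $N$ on every $\nu_{i,b}$. Run the algorithm for at most $20N$ queries against a null oracle. This oracle answers with whichever of $\alpha,\beta$ lies in the support of the queried function. For some $i$, the expected number of queries to $\{s_i,s_i'\}$ in this run is at most $20N/m$.

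Under $\nu_{i,b}$, an answer differs from the null answer only at these two states, and there with probability at most $p$. The two runs can thus be coupled to agree through $20N$ queries, except with probability at most $20Np/m$.

Under $\nu_{i,b}$, the algorithm stops within $20N$ queries and is within $\varepsilon$ of $\log b$ with probability at least $3/4-1/20=0.7$. These events are disjoint for $b=1$ and $b=2$. Evaluating both under the null oracle gives $2(0.7-20Np/m)\le1$. Hence $N\ge m/(100p)=\Omega(KB)$.

The larger of the two lower bounds is at least half their sum. $\square$

## E Proof of Theorem 8

**The value of $C$.** Take $a_1=a_K=1/4$ and $a_j=1/(2M)$ otherwise. By (2),
$$\mathcal E_a(u)=\frac1{8M}\sum_{j=2}^{K-1}\big(u_j^2+(1-u_j)^2\big)\ge\frac1{16}.$$
So $C\le16$. Conversely, let $g=1/4$ on the left, $g=3/4$ on the right, and $u_j=1/2$ for $1<j<K$. Then every $e_j$ equals $1/16$, so $C\ge16$.

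**Part 1.** Distinct cells are disjoint, and so are the two halves. Every schedule therefore has the form $(1,j,K)$. Set $u_j=1/2$ and $g=1/2$ on the cell of state $j$. Elsewhere set $g=0$ on the left and $g=1$ on the right.

Then $e_j=0$ and $e_1=e_K=1/(4M)$. This three-state family has round-trip time at least $4M\ge16$. Theorem 4(1), applied to it, gives the claim.

**Part 2.** Suppose $N<\sqrt{M/8}$. Choose a uniformly random set $S$ of $M/2$ cells. Define two random instances in $\mathcal N(\nu)$ by the following (left, right) masses.

| Instance | Cells in $S$ | Other cells | $\Delta$ |
|---|---|---|---|
| $\nu^-$ | $(1,\sqrt2)$ | $(2,\sqrt2)$ | $-\frac12\log\frac98$ |
| $\nu^+$ | $(\sqrt2,2)$ | $(\sqrt2,1)$ | $+\frac12\log\frac98$ |

Since $\frac12\log\frac98>1/20$, a correct algorithm recovers the sign with probability at least $3/4$. The two laws of its observations must then be at total variation distance at least $1/2$.

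Condition on the list of queries, and let $I$ be the set of cells that are queried. The ratio of right mass to left mass in each cell is the same under $\nu^-$ and $\nu^+$. So $S\cap I$ and the answers to the cell queries have the same joint law in both cases. Condition on these as well.

A sample from state $1$ or $K$ lands in any given cell with probability at most $2/M$. With probability at least $1-2N^2/M$, all such samples therefore land in distinct cells outside $I$. The conditional law of $S$ is invariant under permutations of the cells outside $I$. Hence, on this event, the sampled cells form a uniformly random sequence of distinct cells outside $I$, under either sign.

Both laws are thus within $2N^2/M$ of one common law. Their distance is at most $4N^2/M<1/2$, a contradiction. $\square$
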